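# The Price of Convexifying Norm-Bounded Message-Passing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convexified graph neural networks replace non-convex training by a convex program over a feature space. We study how large that space must be to match a deep network. Our networks have $L$ rounds, arbitrary width, $\ell_2$-bounded input filters and $\ell_1$-bounded hidden neurons. Their aggregator is any symmetric function that is non-expansive in the maximum norm.

The answer is governed by the aggregator's *selectivity* $s$: roughly, an $e^{-s}$ fraction of the neighbors suffices to move the aggregate by a given amount. For fixed depth and norms, one convex program with $\exp(s^L\tilde O(\varepsilon^{-2}))$ variables matches the best network within $\varepsilon$ under every distribution, with $s$ measured at scale $\Theta(\varepsilon)$. Conversely, suppose $s$ is large at a constant scale. Then ReLU networks with a large enough constant norm bound simulate the sum-check protocol, and kernel methods and statistical query algorithms need $\exp(\Omega(s^L))$ resources.

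For ReLU networks with max aggregation on graphs of degree $\Delta$, the logarithm of the best kernel radius is $(\ln\Delta)^L\varepsilon^{-2+o(1)}$, as $\varepsilon\to0$ with $\varepsilon\ge\Delta^{-o(1)}$. Even with degree three, unit norms and constant accuracy, the radius is $\exp(2^{\Omega(L/\ln L)})$.

## 1 INTRODUCTION

Message-passing graph neural networks (GNNs) are a standard model for molecules, point clouds and social networks. Their training is non-convex and comes with few guarantees. Cohen, Agmon and Shaham (2026), building on Zhang et al. (2017), propose to relax the filters to a reproducing kernel Hilbert space (RKHS) and solve a convex program. They apply this recipe to many architectures. Their guarantee concerns one hidden layer with linear aggregation and a smooth activation, and they leave a bound for the whole deep network open.

The question behind their work is which message-passing networks can be convexified, and at what cost. We answer it for norm-bounded networks with a symmetric, non-expansive aggregator. We measure cost by the ***price*** $R(\varepsilon)$. This is the smallest radius, over all normalized kernels, of an RKHS ball that approximates every network within $\varepsilon$.

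First, we give an end-to-end convexification at every fixed depth, for every bounded Lipschitz activation (Theorem 4.2). Its size does not depend on the width, the feature dimension or the number of nodes. The aggregator enters only through its ***selectivity*** $s$, and the size is exponential in $s^L$.

Second, we show that this dependence is necessary for every aggregator of large selectivity, given ReLU activations and a large enough constant norm bound (Theorem 5.1). Such networks can run an interactive proof. Aggregation over neighbors plays the prover, and averaging over channels plays the verifier's coins. With $L$ rounds they compute all parities on $\Omega(s)^L$ bits. Table 1 lists the resulting prices. For max aggregation the price is polynomial in the degree at one round and superpolynomial from two rounds on.

| Aggregator | Selectivity | $\ln R(\varepsilon)$ |
|---|---|---|
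| Mean | $\Theta(1)$ | $O(1)$ |
| Mean of the top $p$-fraction, $p\ge 1/\Delta$ | $\Theta(\ln(1/p))$ | $\Theta(\ln^L(1/p))$ |
| Log-mean-exp, inverse temperature $\beta\le\ln\Delta$ | $\Theta(\beta)$ | $\Theta(\beta^L)$ |
| Max, min, median | $1+\ln\Delta$ | $\Theta(\ln^L\Delta)$ |

*Table 1: The price for clipped ReLU networks with fixed $L$, fixed norm bound $B\ge1600$ and fixed $\varepsilon\le1/4$, as $1/p$, $\beta$ or $\Delta$ grows.*

Finally, we sharpen the lower bound for max aggregation in two ways. For fixed feature maps, the factor $\varepsilon^{-2}$ in our exponent is essentially optimal when $\varepsilon$ is at least a small negative power of $\Delta$ (Theorem 5.4). Bounded degree does not remove the obstacle either: with degree three and unit norms, the price is almost doubly exponential in the depth (Theorem 5.5).

## 2 RELATED WORK

**Convex Relaxations of Neural Networks.** Zhang et al. (2016) embed deep $\ell_1$-bounded networks with very smooth activations in an RKHS. Goel et al. (2017) treat ReLU, obtaining radius $\exp(O(1/\varepsilon))$ for one hidden layer. Zhang et al. (2017) and Cohen et al. (2026) add weight sharing and a nuclear norm constraint. None of these guarantees covers nonlinear aggregation. Nerem et al. (2026) study the expressive power of random-feature message-passing networks, including ones with max aggregation.

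**Pooling and Hardness of Learning.** Sabato and Tishby (2012), Vardi et al. (2022) and Gonon et al. (2024) bound the sample complexity of models with pooling. Our subject is the size of the convex program and the cost of computation. The one-hot filters in our lower bound follow Vardi et al. Kiani et al. (2024) prove statistical query lower bounds for shallow GNNs in terms of graph size and feature dimension. In our hard networks, all norms and Lipschitz constants stay bounded as the graph grows.

**Interactive Proofs.** We use the sum-check protocol (Lund et al., 1992), applied to inner products as in Aaronson and Wigderson (2009). Its formulation through multiplication codes is due to Meir (2013), and our use of algebraic geometry codes follows Rubinstein (2018). Abboud and Rubinstein (2018) and Chen et al. (2019) encode protocols by alternating maxima and averages in fine-grained reductions. We realize this with shared, bounded weights and an arbitrary aggregator. Our upper bound is analogous to round reduction for laconic provers (Goldreich et al., 2002).

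**Approximation Tools.** The upper bound combines Maurey sampling, multilevel Monte Carlo (Giles, 2008) and random features (Rahimi and Recht, 2008). Theorem 5.4 uses pattern matrices, block composition of dual polynomials, and the approximate degree of DNF formulas (Sherstov, 2011, 2013, 2022).

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\operatorname{clip}(t)=\min\{1,\max\{0,t\}\}$. The sub-Gaussian norm is $\|Y\|_\psi=\inf\{t>0:\mathbb E e^{Y^2/t^2}\le2\}$. The Rényi divergence is $D_2(Q\|P)=\ln\mathbb E_P(dQ/dP)^2$.

## 3 PRELIMINARIES

An input $\xi=(\mathcal G,x,v)$ consists of an undirected graph with degrees in $[\Delta]$, node features $x_u$ in the unit ball of $\mathbb R^d$, and a root $v$. An *aggregator* $\varphi$ assigns to each $r\le\Delta$ a symmetric map $[0,1]^r\to[0,1]$ with
$$|\varphi(z)-\varphi(z')|\le\|z-z'\|_\infty .$$
The activation $\sigma:\mathbb R\to[0,1]$ is $1$-Lipschitz. A *channel* assigns a number to every node, and we view it as a function of $\xi$ by reading it at the root. Given $B\ge1$, networks use three operations.

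- A **filter layer** creates channels $u\mapsto\sigma(\langle w,x_u\rangle+b)$ with $\|w\|_2+|b|\le B$.
- A **mixing layer** replaces the channels $h_i$ by channels $\sigma(\sum_iw_ih_i+b)$ with $\|w\|_1+|b|\le B$.
- An **aggregation step** keeps each channel $h$ and adds the channel $(\varphi h)(u)=\varphi((h(u'))_{u'\in N(u)})$.

A network starts with a filter layer and a mixing layer. It then runs $L$ rounds, each consisting of an aggregation step and two mixing layers. It outputs one channel at the root. Let $\mathcal F=\mathcal F(\varphi,L,B)$ be the class of these functions, over all widths.

**Remark 3.1.** All lower bounds take $\sigma=\operatorname{clip}$. Their pre-activations never exceed $1$, so the same networks work with ReLU. When $B=1$, the two activations give the same class.

### 3.1 Training and Convexification

Let $J(\cdot,y)$ be a convex $1$-Lipschitz loss. Given $m$ independent samples, we wish to compete with the smallest value of $\mathcal R(f)=\mathbb E J(f(\xi),y)$ over $\mathcal F$.

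An *$\varepsilon$-convexification of radius $R$* is a map $\Phi$ into the unit ball of a Hilbert space such that every $f\in\mathcal F$ has a vector $\theta_f$ with
$$\|\theta_f\|\le R,\qquad \sup_\xi|\langle\theta_f,\Phi(\xi)\rangle-f(\xi)|\le\varepsilon .$$
The **price** $R(\varepsilon)$ is the infimum of such radii, maximized over $d$.

**Remark 3.2.** This covers nuclear norm constraints over a fixed feature map, because the nuclear norm dominates the Frobenius norm. It also covers linear models with $M$ variables and any constraint. Indeed, if an $M$-dimensional space approximates $\mathcal F$ uniformly within $\varepsilon\le1$, then John's theorem, applied to the supremum norm, gives radius $2\sqrt M$.

### 3.2 Selectivity

For $\eta>0$, let $\alpha(\eta)$ be the least ratio $j/r$, with $r\le\Delta$, such that some $z,z'\in[0,1]^r$ differ in $j$ coordinates and satisfy $|\varphi(z)-\varphi(z')|>\eta$. Put $\alpha(\eta)=1$ if there is no such pair. The **selectivity** is
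$$s(\eta)=1+\ln(1/\alpha(\eta)).$$
It is non-increasing in $\eta$ and lies in $[1,1+\ln\Delta]$.

The middle column of Table 1 holds for each fixed $\eta<1/2$. Changing $j$ of $r$ entries moves the mean by at most $j/r$ and the top-$p$ mean by at most $\min\{1,j/\lceil pr\rceil\}$. It moves $\beta^{-1}\ln(r^{-1}\sum_i e^{\beta z_i})$ by at most $\beta^{-1}\ln(1+(e^\beta-1)j/r)$. Changing zeros to ones attains these bounds. A single entry can move the max, min or median by at least $1/2$.

## 4 CONVEXIFICATION AT ANY FIXED DEPTH

We construct one distribution over random message-passing circuits. After a moderate reweighting, it concentrates around any given network.

### 4.1 Random Sketches of Channels

A class $\mathcal H$ of channels has ***cost $K$ at bias $\beta$*** if the following holds for every $\tau\in(0,1]$. There are $[0,1]$-valued channels $g_\omega$, a prior $P$ on $\omega$, and for each $h\in\mathcal H$ a posterior $Q_h$, such that
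$$D_2(Q_h\|P)\le K/\tau^2,\qquad \big\|(|g_\omega(\xi)-h(\xi)|-\beta)_+\big\|_\psi\le\tau\quad\text{for all }\xi. \tag{1}$$
The norm is taken under $\omega\sim Q_h$. In Appendix A, we prove:

**Lemma 4.1.** *Filters have cost $9B^2$ at every bias. If $\mathcal H$ has cost $K\ge1$ at bias $\beta\in(0,1]$, then:*

1. *$\mathcal H\cup\varphi\mathcal H$ has cost $5s(\beta)K$ at bias $2\beta$.*
2. *The outputs of mixing layers over $\mathcal H$ have cost $CB^2K\ln^2(2/\beta)$ at bias $2B\beta$, where $C$ is absolute.*

### 4.2 The Algorithm

Apply the lemma through all layers, ending at bias $\varepsilon/4$, and take $\tau=\varepsilon/4$. Let $P$ be the resulting prior and $H_0$ the divergence bound in (1). The proof gives an explicit sampler for $P$, which does not use the data.

> **Algorithm 1: End-to-end convex training**
>
> 1. Draw $M=\lceil16e^{H_0}/\varepsilon^2\rceil$ independent channels $g_1,\dots,g_M$ from $P$.
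> 2. Minimize $\frac1m\sum_{j=1}^m J\big(\sum_ia_ig_i(\xi_j),y_j\big)$ over $a\ge0$ with $\sum_ia_i\le1$.
> 3. Return $\hat f=\sum_ia_ig_i$.

### 4.3 Size and Generalization Error

**Theorem 4.2.** *There are $c,C>0$, depending only on $L$ and $B$, such that the following holds for every aggregator and activation of Section 3 and every $\varepsilon\in(0,1/2]$. Put*
$$H=C\,s(c\varepsilon)^L\,\varepsilon^{-2}\ln^{4L+2}(1/\varepsilon).$$
*Then $\ln R(\varepsilon)\le H$. Algorithm 1 uses at most $e^H$ features, each computed with at most $H$ channels. Under every distribution,*
$$\mathbb E\,\mathcal R(\hat f)\le\inf_{f\in\mathcal F}\mathcal R(f)+\varepsilon+3\sqrt{H/m}.$$

*Proof (Sketch).* Each aggregation step multiplies the cost by $O(s)$, and each mixing layer by $O(\ln^2(1/\varepsilon))$. The density $dQ_f/dP$ is a weight vector for $f$, and importance sampling makes it finite-dimensional. The full proof is in Appendix A. ∎

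## 5 LIMITS OF CONVEXIFICATION

### 5.1 Arbitrary Aggregators

We say that $\mathcal F$ *contains $N$-bit parities with amplitude $\gamma$* if, in some dimension $d$, there are inputs $\xi_a$ and networks $f_b$ with
$$f_b(\xi_a)=\gamma\cdot(\langle a,b\rangle\bmod2)\qquad\text{for all }a,b\in\{0,1\}^N.$$

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $\eta\in(0,1)$, and let $\varphi$ be any aggregator with $s=s(\eta)\ge C\ln(2/\eta)$. For all $L\ge1$ and $B\ge100/\eta^2$, the class $\mathcal F(\varphi,L,B)$ contains $N$-bit parities with amplitude $1$, where $N\ge(s/2000)^L$. The inputs are trees.*

*Proof (Sketch).* A selective aggregator can detect one marked item among $e^{\Omega(s)}$. This lets a prover send a codeword of length $\Theta(s)$. Each channel checks one symbol, and a mixing layer combines the checks. Every round shortens the inner product to be verified by a factor $\Theta(s)$. The full proof is in Appendix B. ∎

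Appendix C derives the following consequences.

**Corollary 5.2.** *Suppose $\mathcal F$ contains $N$-bit parities with amplitude $\gamma\ge3/5$. Let $a$ be uniform.*

1. *$R(1/4)\ge2^{N/2}/30$.*
2. *Any predictor from an $M$-dimensional space chosen without the labels has mean squared error at least $\frac{\gamma^2}4(1-(M+1)2^{-N})$, on average over $b$. This covers kernel methods with $M$ samples and Nyström methods with $M$ label-independent landmarks.*
3. *A statistical query algorithm with tolerance $2^{-N/3}$ needs $\Omega(2^{N/3})$ queries to reach mean absolute error $1/20$, even without label noise.*

**Corollary 5.3.** *Fix $L$, take $\sigma=\operatorname{clip}$, and consider one aggregator for each $\Delta$.*

1. *The price is bounded in $\Delta$ for all fixed $B,\varepsilon$ if and only if $s(\eta)=O(1)$ for every fixed $\eta$.*
2. *The price is polynomial in $\Delta$ for all fixed $B,\varepsilon$ if and only if $s(\eta)=O((\ln\Delta)^{1/L})$ for every fixed $\eta$.*

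Appendix C also gives a conditional bound for all algorithms. A polynomial-time agnostic learner for $\mathcal F(\max,2,400)$ would learn $N$-bit parities with noise in time $2^{O(\sqrt N)}$. The best bound we know for that problem is $2^{O(N/\ln N)}$ (Blum et al., 2003).

### 5.2 Dependence on the Accuracy

For one ReLU layer followed by mean pooling, the kernel of Goel et al. (2017) gives an exponent linear in $1/\varepsilon$. With max aggregation the exponent is essentially quadratic, already at one round. In Appendix D, we prove:

**Theorem 5.4.** *For all $L\ge1$ and $\delta\in(0,1)$ there is $c>0$ such that, for $\varphi=\max$, $B\ge1$ and $\Delta^{-c}\le\varepsilon\le c$,*
$$\ln R(\varepsilon)\ge c\,(\ln\Delta)^L\,\varepsilon^{-2+\delta}.$$

For fixed $L$ and $B$, Theorems 4.2 and 5.4 together give
$$\ln R(\varepsilon)=(\ln\Delta)^L\varepsilon^{-2+o(1)}\qquad\text{as }\varepsilon\to0\text{ with }\varepsilon\ge\Delta^{-o(1)}.$$

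### 5.3 Bounded Degree and Unit Norms

Molecular graphs have small degree, and when $B=1$ no layer amplifies its input. Without aggregation, the Rademacher complexity of unit-norm ReLU networks grows at most like $\sqrt L$ (Golowich et al., 2018). One might therefore expect depth to be cheap in this regime. Appendix E shows that it is not.

**Theorem 5.5.** *There is an absolute $c>0$ such that, for $\Delta=3$ and all large $L$, the class $\mathcal F(\max,L,1)$ contains $N$-bit parities with amplitude $3/5$, where $N\ge2^{cL/\ln L}$. Hence $R(1/4)\ge\exp(2^{\Omega(L/\ln L)})$.*

## 6 CONCLUSION

For norm-bounded networks with symmetric non-expansive aggregation, selectivity decides whether convexification has bounded, polynomial or superpolynomial cost. The costs of the rounds multiply in the exponent. For max aggregation, a polynomial guarantee for one round therefore cannot extend to two.

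Our bounds are worst-case and asymptotic, and we have not optimized constants. The $\varepsilon^{-2}$ lower bound concerns fixed feature maps, and we do not know whether it extends to statistical queries. Learned attention and unnormalized sums lie outside our model.

# Supplementary Materials

## A PROOFS OF LEMMA 4.1 AND THEOREM 4.2

The divergence $D_2$ is additive over products, and $e^{D_2(Q\|P)}$ is convex in $Q$. A union of $k$ classes is sketched by choosing one of their priors uniformly, which adds $\ln k$ to the divergence.

A constant $t\ge0$ has $\|t\|_\psi\le1.21t$, and $\mathbb E|Y|\le\|Y\|_\psi$. For independent $Y_i$,
$$\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|_\psi^2\le C\sum_i\|Y_i\|_\psi^2 \tag{2}$$
with $C$ absolute (Vershynin, 2018, Proposition 2.6.1 and Lemma 2.6.8).

**Filters.** Let $t=\tau/3$. Take $P=N(0,t^2I_{d+1})$ and $Q=N((w,b),t^2I_{d+1})$, and let $g_\omega$ be the filter with parameters $\omega$. Then $D_2(Q\|P)=\|(w,b)\|_2^2/t^2\le9B^2/\tau^2$. The error before the activation is a centered Gaussian of variance at most $2t^2$. Its sub-Gaussian norm is at most $3t=\tau$.

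**Aggregation.** Write $s=s(\beta)$. Sketch $\mathcal H$ with parameter $\tau'=\tau/(2\sqrt s)$, and use $\varphi g_\omega$ to sketch $\varphi h$. Fix $t>0$. Call a neighbor $u$ of the root *bad* if $|g_\omega(u)-h(u)|>\beta+t$. Each neighbor is bad with probability at most $2e^{-t^2/\tau'^2}$.

Suppose the bad fraction is less than $\alpha(\beta)$. Replacing the bad entries by their true values moves $\varphi$ by at most $\beta$. Replacing the other entries moves it by at most $\beta+t$. So, for $Z=(|\varphi g_\omega-\varphi h|-2\beta)_+$, Markov's inequality gives
$$\Pr[Z>t]\le 2e^{-t^2/\tau'^2}/\alpha(\beta)\le e^{s-t^2/\tau'^2}.$$
Thus $Z^2/\tau'^2$ is stochastically dominated by $s$ plus a standard exponential variable. Since $s\ge1$,
$$\mathbb E e^{Z^2/(4s\tau'^2)}\le\tfrac43e^{1/4}<2,$$
so $\|Z\|_\psi\le\tau$. The divergence is at most $4sK/\tau^2$. Taking the union with $\mathcal H$ gives cost $5sK$.

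**Mixing.** Let $\mathcal H'=\mathcal H\cup(-\mathcal H)\cup\{1\}\cup\{-1\}$. It has cost $3K$ at bias $\beta$, with sketches valued in $[-1,1]$. Every pre-activation equals $B\,\mathbb E_{h\sim p}h$ for a finitely supported distribution $p$ on $\mathcal H'$, since unused mass can be split between $1$ and $-1$.

Put $\rho=\max\{\beta,\tau/(4B)\}$, and let $I\ge0$ be the least integer with $2^{-I}\le\rho$. Then $2^{-I}\ge\rho/2$ and $I+1=O(\ln(2/\beta))$. For $0\le i\le I$, let $(g^i,P_i,Q_{i,h})$ sketch $\mathcal H'$ with parameter $2^{-i}$. Since $\beta\le2\cdot2^{-i}$, we have $\|g^i-h\|_\psi\le4\cdot2^{-i}$ at every input.

For $i\ge1$ define the increment $Y_i=g^i-g^{i-1}$, with prior $P_i\otimes P_{i-1}$ and posterior $\mathbb E_{h\sim p}[Q_{i,h}\otimes Q_{i-1,h}]$. Define $Y_0=g^0$, with prior $P_0$ and posterior $\mathbb E_{h\sim p}Q_{0,h}$. The divergence at level $i$ is at most $6K4^i$.

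Under the posterior, $\|Y_i\|_\psi\le12\cdot2^{-i}$, because this holds conditionally on $h$. The means telescope, so
$$\Big|\sum_{i\le I}\mathbb EY_i-\mathbb E_ph\Big|\le\beta+2^{-I}\le2\beta+\frac{\tau}{4B}.$$

Draw $k_i=\lceil C_0B^2(I+1)4^{-i}/\tau^2\rceil$ independent copies of each $Y_i$. Let $S$ be $B$ times the sum of their $I+1$ empirical means. For a large absolute $C_0\ge64$, inequality (2) gives $\|S-\mathbb ES\|_\psi\le\tau/2$. Hence
$$\big\|(|S-B\,\mathbb E_ph|-2B\beta)_+\big\|_\psi\le\tau/2+1.21\,\tau/4\le\tau .$$
The sketch is $\sigma(S)$, and applying $\sigma$ does not increase the error.

Since $4^{-i}\ge\tau^2/(64B^2)$, rounding up at most doubles each $k_i$. The total divergence is therefore at most
$$\sum_ik_i\cdot6K4^i\le12C_0B^2(I+1)^2K/\tau^2.$$
The prior does not depend on $p$. This proves Lemma 4.1. ∎

**Proof of Theorem 4.2.** Start with bias $c\varepsilon$, where $1/c=4\cdot2^L(2B)^{2L+1}$. After $L$ aggregation steps and $2L+1$ mixing layers, the bias is $\varepsilon/4$. With $\tau=\varepsilon/4$ we obtain
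$$H_0=O\big(s(c\varepsilon)^L\varepsilon^{-2}\ln^{4L+2}(1/\varepsilon)\big),\qquad\sup_\xi|\mathbb E_{Q_f}g_\omega(\xi)-f(\xi)|\le\varepsilon/2 .$$
The number of channels in a sketch obeys the same additive recursion as the divergence bound, so it is $O(H_0)$.

Take $\Phi(\xi)=(\omega\mapsto g_\omega(\xi))\in L^2(P)$ and $\theta_f=dQ_f/dP$. This shows $R(\varepsilon)\le e^{H_0/2}$.

For the algorithm, fix $f$ and put $r_i=\theta_f(\omega_i)$ and $T=M^{-1}\sum_ir_i$. The variables $T$ and $M^{-1}\sum_ir_ig_i(\xi)$ have means $1$ and $\mathbb E_{Q_f}g_\omega(\xi)$. Both have variance at most $e^{H_0}/M\le\varepsilon^2/16$.

The weights $a_i=r_i/(M\max\{1,T\})$ are feasible, and the normalization changes the prediction by at most $(T-1)_+$. Thus $\mathbb E|\sum_ia_ig_i(\xi)-f(\xi)|\le\varepsilon$ for every $\xi$.

The feasible predictors form the convex hull of $M+1$ functions bounded by $1$. By symmetrization, contraction and Massart's lemma, the empirical minimizer has expected excess risk at most $2\sqrt{2\ln(M+1)/m}$ within this set. Choosing $C$ large enough completes the proof. ∎

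## B PROOF OF THEOREM 5.1

### B.1 Selective Aggregators Detect a Marked Item

**Lemma B.1.** *Suppose $\eta\in(0,1)$ and $s=s(\eta)\ge2$. There are $r\le\Delta$, $z\in[0,1]^r$, values $p_0,p_1\in[0,1]$, and integers $j\ge1$ and $t\ge\eta e^{s-1}/8-2$ with the following property. At least $tj+1$ entries of $z$ equal $p_0$, and changing $j$ of them to $p_1$ moves $\varphi$ from $\varphi_0$ to $\varphi_1$, where $|\varphi_1-\varphi_0|\ge\eta^2/12$.*

*Proof.* Take two vectors witnessing $\alpha=\alpha(\eta)\le1/2$. They differ on a set $U$ of size $\alpha r$. Round both to the nearest multiples of $1/\Gamma$, where $\Gamma=\lceil2/\eta\rceil\le3/\eta$. Their aggregates still differ by more than $\eta/2$. Some value $p_0$ occurs at least $r/(2\Gamma+2)$ times outside $U$.

In either vector, reset the entries in $U$ to $p_0$, one grid value at a time. Both walks end at the same vector, and together they have at most $2\Gamma$ steps. Some step therefore moves $\varphi$ by more than $\eta/(4\Gamma)\ge\eta^2/12$. It changes $j\le\alpha r$ entries from one value $p_1$ to $p_0$.

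Let $z$ be the vector after this step, and put $t=\lfloor(r/(2\Gamma+2)-1)/j\rfloor$. Then $t\ge\eta/(8\alpha)-2$. By symmetry, it does not matter which $j$ entries equal to $p_0$ are changed. ∎

### B.2 Multiplication Codes

The next lemma is a standard use of algebraic geometry codes. The symbol $\circ$ denotes the entrywise product.

**Lemma B.2.** *Let $\mathbb F=\mathbb F_{256}$ and $k\ge1$. There are $n\in[k,132k]$, a linear map $E:\mathbb F^k\to\mathbb F^n$, a linear code $\mathcal C\subseteq\mathbb F^n$ and a linear map $\lambda:\mathcal C\to\mathbb F$ such that:*

1. *Distinct words of $\mathcal C$ agree in at most $n/2$ positions.*
2. *$E(a)\circ E(b)\in\mathcal C$ and $\lambda(E(a)\circ E(b))=\langle a,b\rangle$ for all $a,b\in\mathbb F^k$.*

*Proof.* For every $i\ge1$, there is a function field over $\mathbb F$ with genus $g\le16^i$ and at least $15\cdot16^i$ rational places (Garcia and Stichtenoth, 1996). Take the least $i\ge1$ with $16^i\ge k$, and put $n=4(k+2g)\le132k$. Since $k+n+1\le14\cdot16^i$, we can choose distinct rational places $P_\infty,P_1,\dots,P_k,Q_1,\dots,Q_n$. Let $D=(k+2g)P_\infty$.

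The divisor $D-P_1-\dots-P_k$ has degree $2g$. By Riemann–Roch, evaluation at $P_1,\dots,P_k$ therefore maps $\mathcal L(D)$ onto $\mathbb F^k$. Choose a linear right inverse $a\mapsto u_a$, and set $E(a)=(u_a(Q_c))_{c\in[n]}$.

Let $\mathcal C$ consist of the evaluations of $\mathcal L(2D)$ at the places $Q_c$. A nonzero $u\in\mathcal L(2D)$ vanishes at no more than $\deg2D=n/2$ of them. This gives the first property and shows that a word determines $u$. Let $\lambda$ send that word to $u(P_1)+\dots+u(P_k)$. The second property follows from $u_au_b\in\mathcal L(2D)$. ∎

### B.3 The Tree of Claims

Let $a,b\in\mathbb F^{k^L}$, and let $\Pi_\ell=[n]^{L-\ell}$ for $\ell\in[L]$. We define $a[\pi]\in\mathbb F^{k^\ell}$ for $\pi\in\Pi_\ell$, starting from $a[\emptyset]=a$. For $\ell\ge2$, view $a[\pi]$ as a $k\times k^{\ell-1}$ matrix, apply $E$ to each column, and let $a[\pi c]$ be row $c$ of the result. Define $b[\pi]$ in the same way, and put $y_\pi=\langle a[\pi],b[\pi]\rangle$. Summing the second property of Lemma B.2 over columns gives
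$$(y_{\pi c})_{c\in[n]}\in\mathcal C,\qquad\lambda\big((y_{\pi c})_c\big)=y_\pi .$$

A *claim* of level $\ell$ is a pair $(\pi,\zeta)$ with *index* $\pi\in\Pi_\ell$.

- At level $1$, $\zeta\in\mathbb F^k$. The claim is *true* if $\zeta=b[\pi]$. Its *value* is $\langle a[\pi],\zeta\rangle$.
- At level $\ell\ge2$, $\zeta\in\mathcal C$. The claim is *true* if $\zeta=(y_{\pi c})_c$. Its *value* is $\lambda(\zeta)$.

Each index $\pi$ has exactly one true claim, and its value is $y_\pi$.

For $\ell\ge2$, the children of $(\pi,\zeta)$ are all claims with index $\pi c$ and value $\zeta_c$, over $c\in[n]$. The root has level $L+1$. Its children are the level-$L$ claims whose value has trace $1$ over $\mathbb F_2$. Unfold this structure into a tree. The tree depends only on $a$, and it has two properties.

- **(P1)** A claim $(\pi,\zeta)$ has one true child of index $\pi c$ if $\zeta_c=y_{\pi c}$, and none otherwise.
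- **(P2)** The root has one true child if $\operatorname{Tr}\langle a,b\rangle=1$, and none otherwise.

The form $\operatorname{Tr}\langle a,b\rangle$ is bilinear and nondegenerate over $\mathbb F_2$. In dual bases, it is the inner product of two strings of $k^L\log_2|\mathbb F|$ bits.

### B.4 The Graph and the Network

Take $k=\lfloor s/1000\rfloor$. Every node has at most $n256^n\le e^{0.87s}$ children. If the constant $C$ in the theorem is large, then $k\ge s/2000$, and the number of children is at most the integer $t$ of Lemma B.1.

**The graph.** Recursively replace each child subtree by $j$ copies. Give the root and every claim the *base value* $p_0$. Attach padding leaves to each node of level at least $2$ until it has exactly $r$ neighbors. Choose their base values so that the base values of these $r$ neighbors form the multiset $z$. This is possible because the children and the parent occupy at most $tj+1$ positions.

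The feature vector of a node has three blocks, each scaled by $3^{-1/2}$. The first is its base value. The second is the one-hot encoding of its level, and is zero for padding. The third is the one-hot encoding of its claim at level $1$, and is zero elsewhere.

**The network.** All layers carry the base value and the level indicators $I_\ell$ forward. For $\pi\in\Pi_\ell$, let $T_\pi(u)$ indicate that $u$ is a copy of the true claim of index $\pi$. We maintain the following invariant: before aggregation step $\ell$, there are channels
$$h_\pi(u)=\operatorname{base}(u)+(p_1-p_0)T_\pi(u),\qquad\pi\in\Pi_\ell. \tag{3}$$
For $\ell=1$, the filter $\sqrt3\,e_{(\pi,b[\pi])}$ computes $T_\pi$, and a mixing layer computes (3). These filters are the only weights that depend on $b$.

Assume (3), and put $A_\pi=(\varphi h_\pi-\varphi_0)/(\varphi_1-\varphi_0)$. Then $|A_\pi|\le12\eta^{-2}$ everywhere. At a node of level $\ell+1$, either none or exactly $j$ of the neighbors hold $p_1$ in place of $p_0$. So at such a node, $A_\pi$ indicates whether it has a true child of index $\pi$.

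For $\ell<L$ and $\pi\in\Pi_{\ell+1}$, we claim that
$$T_\pi=\sigma\Big(\frac2n\sum_{c\in[n]}A_{\pi c}-1-24\eta^{-2}(1-I_{\ell+1})\Big).$$
At a claim $(\pi,\zeta)$, property (P1) shows that the sum counts the agreements of $\zeta$ with the true codeword. This count is $n$ if the claim is true, and at most $n/2$ otherwise. At other claims of level $\ell+1$, the sum is zero. At all remaining nodes, the last term makes the argument negative.

The first mixing layer of the round thus computes $T_\pi$, and the second restores (3). In the last round, compute $\sigma(A_\emptyset-12\eta^{-2}(1-I_{L+1}))$ and copy it. By (P2), its value at the root is $\operatorname{Tr}\langle a,b\rangle$.

Every neuron has norm at most $100\eta^{-2}$, and no pre-activation exceeds $1$. The parities have $8k^L\ge(s/2000)^L$ bits. ∎

## C CONSEQUENCES OF CONTAINING PARITIES

**Proof of Corollary 5.2.** Let $\chi_b(a)=(-1)^{\langle a,b\rangle}$, so that $f_b(\xi_a)=\gamma(1-\chi_b(a))/2$.

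For the first part, put $\hat\Phi(b)=\mathbb E_a\chi_b(a)\Phi(\xi_a)$. For $b\ne0$, a $1/4$-convexification satisfies $|\langle\theta_{f_b},\hat\Phi(b)\rangle|\ge\gamma/2-1/4\ge1/20$. Parseval's identity gives $\sum_b\|\hat\Phi(b)\|^2\le1$. Hence $R^2\ge(2^N-1)/400\ge2^N/900$.

For the second part, add the constant function to the space. The $\chi_b$ form an orthonormal basis, so the squared norms of their projections onto this space sum to at most $M+1$. The space is independent of $b$, and averaging over $b$ gives the bound.

For the third part, a query about $(\xi_a,f_b(\xi_a))$ is a query about a uniform parity example. Thresholding a predictor of absolute error $1/20$ at $\gamma/2$ gives classification error at most $1/6$. With tolerance $2^{-N/3}$, learning parities to error below $1/2-2^{-N/3}$ requires $\Omega(2^{N/3})$ queries (Blum et al., 1994). ∎

**Proof of Corollary 5.3.** Theorem 4.2 gives both "if" directions. If a condition fails at some $\eta$, apply Theorem 5.1 and Corollary 5.2 along a subsequence of degrees, with $B=100/\eta^2$ and $\varepsilon=1/4$. ∎

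**Parity with noise.** For $\varphi=\max$, take $\eta=1/2$, and use $r=\Delta$, $z=0$, $p_0=0$, $p_1=1$ and $j=1$ in Lemma B.1. The codes can be built in time polynomial in $k$ (Shum et al., 2001). So for fixed $L$, the map $a\mapsto\xi_a$ takes time $\operatorname{poly}(\Delta)$, where $\ln\Delta=O(N^{1/L})$.

Give the learner parity examples with noise rate $1/10$. For a $[0,1]$-valued predictor $h$,
$$\mathbb E|h-y|=0.1+0.8\,\mathbb E|h-f_b|.$$
Excess absolute loss $1/20$ therefore gives, after rounding, a classifier $\bar h$ with error at most $1/8$. For uniform $a$, the bit $\bar h(a)\oplus\bar h(a+e_i)$ equals $b_i$ with probability at least $3/4$, so majority votes recover $b$. For $L=2$, a polynomial-time learner gives total time $2^{O(\sqrt N)}$.

## D PROOF OF THEOREM 5.4

Call $F:\{\pm1\}^N\to[0,1]$ ***$q$-hard*** if there are distributions $\mu_0,\mu_1$ that agree on all moments of degree less than $q$ and satisfy $\mathbb E_{\mu_1}F-\mathbb E_{\mu_0}F\ge2/3$.

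We use Theorem 1.1 of Sherstov (2022). For every $\delta'>0$ there is $\kappa$ such that, for every $N_0$, some DNF $F_0$ of width $\kappa$ on $N_0$ variables has $1/3$-approximate degree $q_0=\Omega(N_0^{1-\delta'})$. By linear programming duality, $F_0$ is $q_0$-hard: normalize the positive and negative parts of a dual polynomial. We take $\delta'=\delta/4$.

### D.1 One Round Multiplies the Hardness

**Lemma D.1.** *There are absolute constants $\rho,k_0>0$ such that, for each $k\ge k_0$, there is a family $\mathcal T$ of subsets of $[k]$ with the following property. If $F$ is $q$-hard, then for some $\vartheta\in(0,1)$ the function*
$$F'(z_1,\dots,z_k)=\max_{T\in\mathcal T}\ \operatorname{clip}\Big(20\Big(\frac1k\sum_{i\in T}F(z_i)-\vartheta\Big)\Big) \tag{4}$$
*is $\rho kq$-hard.*

*Proof.* Choose $h=\lfloor10^{-4}k\rfloor$ independent uniform vectors in $\mathbb F_2^k$. Let $C_0$ be the span of the first $h-1$, and let $C_1$ be its translate by the last. Consider two properties:

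- Every nontrivial combination of the vectors has weight in $[0.49k,0.51k]$.
- No nonzero vector of weight at most $\rho k$ is orthogonal to $C_0$.

They fail with probability at most $2^{h+1}e^{-0.0002k}+(e/\rho)^{\rho k}2^{1-h}$. This is less than $1$ for small $\rho$ and large $k$, so we may fix vectors with both properties. The uniform distributions on $C_0$ and $C_1$ are then uniform on any set of at most $\rho k$ coordinates. Identify vectors with their supports, and put $\mathcal T=C_1$.

For $e\in\{0,1\}$, define $\mu'_e$ by drawing $t$ uniformly from $C_e$ and then drawing $z_i\sim\mu_{t_i}$ independently. A monomial of degree less than $\rho kq$ has degree at least $q$ in fewer than $\rho k$ blocks. Its conditional mean depends only on those coordinates of $t$. Hence $\mu'_0$ and $\mu'_1$ agree on it.

Let $p_e=\mathbb E_{\mu_e}F$, so that $p_1-p_0\ge2/3$ and $p_0\le1/3$. Call $k^{-1}\sum_{i\in T}F(z_i)$ the *score* of $T$. For $t\in C_0$ and $T\in C_1$,
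$$|T\cap t|=\tfrac12(|T|+|t|-|T+t|)\le0.265k .$$
So, given $t\in C_0$, every score has mean at most $m_0=0.51p_0+0.265(p_1-p_0)$. Given $t\in C_1$, the score of $T=t$ has mean at least $0.49p_1\ge m_0+0.14$.

Put $\vartheta=m_0+0.04$. By Hoeffding's inequality, a deviation of $0.04$ in a given direction has probability at most $e^{-0.0032k}$. For large $k$, a union bound over $\mathcal T$ gives $F'=0$ with probability at least $5/6$ under $\mu'_0$. Likewise, $F'=1$ with probability at least $5/6$ under $\mu'_1$. ∎

Apply the lemma to $F_0$ with length $k_1$, and then $L-1$ times with length $k$. This gives $F_1,\dots,F_L$. The function $F_L$ has $N=N_0k_1k^{L-1}$ variables and is $q$-hard for
$$q=\rho^Lk_1k^{L-1}q_0 .$$

### D.2 Computing the Hard Function

The network holds $b\in\{\pm1\}^{N\times2}$. The input holds $a=(j,t)\in\{1,2\}^N\times\{\pm1\}^N$. Put $z_i=t_ib_{i,j_i}$. Index the copies of $F_\ell$ inside $F_L$ by $\pi\in[k]^{L-\ell}$.

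**The filters.** A term with $\kappa'\le\kappa$ literals, each valued in $\pm1$, gives the affine function $(\text{sum of literals}-\kappa'+2)/2$. This equals $1$ if the term holds and is at most $0$ otherwise. So $F_0$ is the maximum of $N_0^{O(\kappa)}$ affine functions, including the zero function, each with coefficient norm at most $\kappa$.

By monotonicity, each copy $\pi$ of $F_1$ is a maximum over $N_0^{O(\kappa k_1)}$ *options*. An option consists of a set $T$ and an affine function $A_i$ for each $i\in T$. It contributes the clipped expression in (4), with score $k_1^{-1}\sum_{i\in T}A_i$.

Give each such $\pi$ its own feature coordinates. Let $w_\pi$ contain the $2N_0k_1$ entries of $b$ that belong to $\pi$, and one further entry $\sqrt{k_1}$. The score of an option equals $\langle w_\pi,x\rangle$, where $x$ is supported on the coordinates of $\pi$ and depends only on $a$ and the option. The blocks are disjoint, so $\|x\|_2\le\kappa/\sqrt{k_1}$. After moving this factor to the filter, $\|x\|_2\le1$ and $\|w_\pi\|_2\le\kappa\sqrt{2N_0+1}$.

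**The graph.** The level-$1$ nodes of index $\pi$ are its options, with features $x$. For $2\le\ell\le L$, the level-$\ell$ nodes are pairs $(\pi,T)$ with $T\in\mathcal T$. The children of $(\pi,T)$ are all nodes of level $\ell-1$ with index $\pi i$ and $i\in T$. The children of the root are all level-$L$ nodes. Unfold this structure into a tree. Nodes above level $1$ have zero features.

**The network.** We maintain the following invariant before aggregation step $\ell$. At a level-$\ell$ node of index $\pi$, channel $\pi$ holds that node's clipped expression in (4). It is zero at the other level-$\ell$ nodes and at all higher nodes. The filters give this for $\ell=1$, because $\vartheta>0$.

After aggregation, channel $\pi i$ at a node $(\pi,T)$ holds the corresponding copy of $F_\ell$ if $i\in T$. All other aggregated channels vanish at that node, and all of them vanish at higher levels. Averaging over $i$ and applying $\operatorname{clip}(20(\cdot-\vartheta))$ restores the invariant. The root finally receives $F_L(z)$.

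Each clipping takes two ReLU layers, since $\operatorname{clip}(u)=u_+-(u-1)_+$. The filters have norm $O(\kappa\sqrt{N_0})$, and all other neurons have norm $O(1)$. ReLU and max are positively homogeneous, so we can rescale the layers in turn to norm at most $1$. This gives $f_b\in\mathcal F(\max,L,1)$ with
$$f_b(\xi_a)=F_L(z)/\Lambda,\qquad\Lambda=C_1\sqrt{N_0},$$
where $C_1$ depends only on $L$ and $\kappa$.

### D.3 Bounding the Radius

We use the pattern matrix argument of Sherstov (2011). Let $\Psi=2^{N-1}(\mu_1-\mu_0)$, where $\mu_0,\mu_1$ witness the hardness of $F_L$. Under the uniform measure, $\mathbb E|\Psi|\le1$ and $\mathbb E\Psi F_L\ge1/3$. Moreover, $|\hat\Psi(S)|\le1$ for all $S$, and $\hat\Psi(S)=0$ for $|S|<q$.

Take an $\varepsilon$-convexification of radius $R$. Write $u_j(t)=\Phi(\xi_{(j,t)})$, $\theta(b)=\theta_{f_b}$ and $S_j=\{(i,j_i):i\in S\}$. When $a$ and $b$ are uniform, so is $z$. Therefore
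$$\frac1{3\Lambda}-\varepsilon\le\mathbb E\,\Psi(z)\langle u_j(t),\theta(b)\rangle=\mathbb E_j\sum_{|S|\ge q}\hat\Psi(S)\langle\hat u_j(S),\hat\theta(S_j)\rangle .$$
Parseval's identity gives $\sum_S\|\hat u_j(S)\|^2\le1$. A fixed $U\subseteq[N]\times\{1,2\}$ has the form $S_j$ with probability at most $2^{-|U|}$ over $j$. Hence
$$\mathbb E_j\sum_{|S|\ge q}\|\hat\theta(S_j)\|^2\le2^{-q}R^2 .$$
By Cauchy–Schwarz, $1/(3\Lambda)-\varepsilon\le2^{-q/2}R$.

Now choose
$$N_0=\lfloor(6C_1\varepsilon)^{-2}\rfloor,\qquad k=\lfloor\tfrac13\log_2\Delta\rfloor,\qquad k_1=\lfloor c'\ln\Delta/\ln N_0\rfloor .$$
The degrees are at most $1+k\max\{2^k,N_0^{O(\kappa k_1)}\}$, which is at most $\Delta$ for small $c'$ and large $\Delta$. If $c$ is small enough, the condition $\Delta^{-c}\le\varepsilon\le c$ makes $N_0$ and $\Delta$ large and ensures $k,k_1\ge k_0$.

Since $1/(3\Lambda)\ge2\varepsilon$, we get $R\ge\varepsilon2^{q/2}$, with
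$$q=\Omega\big((\ln\Delta)^L\varepsilon^{-2+\delta/2}/\ln(1/\varepsilon)\big).$$
Decreasing $c$ once more gives the theorem. ∎

## E PROOF OF THEOREM 5.5

Let $t\ge2$, and let $\mathbb F$ be the field whose size $q$ is the power of two in $[8t,16t)$. We use the tree of claims from Appendix B.3, with $t$ levels, $k=2$ and $n=q$.

Let $E(a_0,a_1)$ list all values of the affine polynomial that equals $a_0$ at $0$ and $a_1$ at $1$. Let $\mathcal C$ consist of the evaluations of polynomials of degree at most two, and put $\lambda(\zeta)=\zeta(0)+\zeta(1)$. The second property of Lemma B.2 holds. Distinct codewords agree in at most two positions.

**The graph.** Each node has at most $q^4$ children. Join it to them by a binary tree in which every child has depth exactly $D=4\log_2q$. The resulting tree has degrees at most three, and all level-$1$ claims have depth $tD$. Give these claims their one-hot features, and give all other nodes zero features.

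**The network.** The filters are $e_{(\pi,b[\pi])}$. Each round replaces every channel by its aggregate. After rounds $D,2D,\dots,(t-1)D$, the channels are further replaced by the averages $h_\pi=q^{-1}\sum_ch_{\pi c}$. All of these neurons have norm $1$.

By induction, after round $i$ all nodes of depth less than $tD-i$ hold zero. A node of depth $tD-i$ therefore receives, in round $i$, exactly the maximum over its children, or zero if it has none.

Consider a claim of level $\ell$ and index $\pi$ after round $(\ell-1)D$. We show by induction that its channels other than $\pi$ vanish, and that channel $\pi$ holds $1$ if the claim is true and at most $2(\ell-1)/q$ if it is false.

This is immediate for $\ell=1$. For $\ell\ge2$, property (P1) shows that channel $\pi c$ at $(\pi,\zeta)$ receives $1$ if $\zeta_c=y_{\pi c}$, and at most $2(\ell-2)/q$ otherwise. Channels that do not extend $\pi$ receive zero. A true $\zeta$ agrees everywhere and a false one in at most two positions, so averaging proves the step.

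By (P2), after round $tD$ the root receives $h=1$ if $\operatorname{Tr}\langle a,b\rangle=1$, and $h\le2t/q\le1/4$ otherwise. The neuron $\sigma((4h-1)/5)$ has norm $1$ and outputs exactly $3/5$ times the parity. Any remaining rounds copy this channel.

We used $tD=O(t\ln t)$ rounds for parities on at least $2^t$ bits. Taking $t=\Theta(L/\ln L)$ gives the stated $N$, and Corollary 5.2 gives the bound on the price. ∎
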